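\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathbf{H}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{A Tight $\Omega(k\log k)$ Sample Lower Bound for\\ High-Dimensional Fourier Set Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Fourier set query problem we are given a set $S$ of $k$ frequencies and a few samples of a signal $x$, and we want $x'$ with $\|(x'-\wh{x})_S\|_2^2\le\epsilon\|\wh{x}_{\ov{S}}\|_2^2$. In one dimension, $O(k/\epsilon)$ samples chosen obliviously to $S$ suffice at any polynomial signal-to-noise ratio. We determine the oblivious sample complexity on the grid $\Z_n^d$, for every fixed side length $n$ and every dimension $d$. With $N=n^d$, it is $\Theta(k/\epsilon)$ if $n$ is prime and
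\[
\Theta\big(k/\epsilon+k\log\min\{k,N/k\}\big)
\]
if $n$ is composite. The lower bound holds for every sampling distribution and every decoder, at constant success probability and without noise. In particular, if $n\ge4$ is any power of two and $d\ge\log k$, then no oblivious design beats independent uniform samples by more than a constant factor.

We also prove that the hashing filters used in sparse Fourier algorithms must pay exponentially for the dimension. If $n\ge4$ is a power of two, a filter with $B$ bins needs $\Omega(B\min\{2^d,B,N/B\}^{1/21})$ samples. For fixed $n$, filters of nearly linear size exist in all dimensions exactly when $n$ is squarefree.
\end{abstract}

\section{Introduction}

The discrete Fourier transform is a basic tool in imaging, signal processing and learning, and the signals in these areas often have many dimensions. Their samples can be expensive. A long line of work therefore asks how few samples are needed when only a small part of the spectrum is wanted.

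The simplest question of this kind is \emph{set query}, introduced by Price~\cite{p11}. Measurements of a vector are taken first. A set $S$ of $k$ coordinates is named afterwards, and we must estimate the vector on $S$. Finding the $k$ largest of $N$ coordinates takes $\Omega(k\log(N/k))$ linear measurements~\cite{dipw10}, while Price showed that set query takes only $O(k)$. This saving is the reason to study the problem.

Kapralov~\cite{k17} obtained the same saving for Fourier measurements. For a one-dimensional signal $x$ with polynomial signal-to-noise ratio, his algorithm reads $O(k/\epsilon)$ entries of $x$ and returns $x'$ with
\begin{align}\label{eq:goal}
\|(x'-\wh{x})_S\|_2^2\le\epsilon\|\wh{x}_{\ov{S}}\|_2^2 .
\end{align}
Gao, Song and Sun~\cite{gss22} gave a faster algorithm, with a logarithmic factor more samples and an additive error $\delta\|\wh{x}\|_1^2$. Both algorithms are \emph{oblivious}: the sample positions depend on neither $S$ nor $x$. Both are built on the procedure \textsc{HashToBins} of~\cite{hikp12}.

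On a $d$-dimensional grid $\Z_n^d$, each known approach gives something up. The known versions of \textsc{HashToBins} cost at least exponentially in $d$~\cite{ik14,k16}. Least squares on independent uniform samples works in every dimension, but it needs $k\log k$ samples. Gao, Song, Sun, Weinstein and Zhang~\cite{gsswz22} reach $O(k/\epsilon)$ samples in every dimension, but they choose the samples after seeing $S$. We show that these losses cannot be avoided.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|c|l|}\hline
{\bf References} & {\bf Domain} & {\bf Oblivious} & {\bf Samples}\\ \hline
\cite{k17} & $d=1$ & yes & $O(k/\epsilon)$\\ \hline
\cite{gss22} & $d=1$ & yes & $O(\epsilon^{-1}k\log(n/\delta))$\\ \hline
Least squares & all $n,d$ & yes & $O(k/\epsilon+k\log k)$\\ \hline
\cite{gsswz22} & all $n,d$ & no & $O(k/\epsilon)$\\ \hline
Theorem~\ref{thm:main} & fixed prime $n$, all $d$ & yes & $\Theta(k/\epsilon)$\\ \hline
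Theorem~\ref{thm:main} & fixed composite $n$, all $d$ & yes & $\Theta(k/\epsilon+k\log\min\{k,N/k\})$\\ \hline
\end{tabular}
\caption{Sample complexity of Fourier set query on $\Z_n^d$, where $N=n^d$.}
\label{tab:1}
\end{table}

This paper makes the following contributions.
\begin{itemize}
\item We prove that oblivious Fourier set query needs superlinearly many samples in high dimension whenever $n$ is a fixed composite number or any power of two larger than $2$. For fixed composite $n$ and $k\ge N^{\Omega(1)}$ the bound is $\Omega(k\log(N/k))$, the same as the lower bound for sparse recovery. To our knowledge, no bound better than linear in $k$ was known for general oblivious sampling.
\item We give a matching algorithm. This settles the sample complexity for every fixed $n$ (see Table~\ref{tab:1}).
\item We prove that \textsc{HashToBins} has no dimension-free version when $n$ is divisible by the square of a prime. For every other fixed $n$ we construct a filter of nearly linear size.
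\end{itemize}

{\bf Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} defines the problem and states the results, and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:analysis} proves the bounds for set query, and Section~\ref{sec:filters} proves the bounds for filters. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Sparse Fourier Transform in High Dimensions.}
Filter-based algorithms are nearly optimal in constant dimension~\cite{hikp12,ik14,k16,k17}. On $\Z_2^d$, random subspaces give an exact form of hashing~\cite{gl89,ci16}. Algorithms for general power-of-two grids that avoid the exponential dependence on $d$ replace \textsc{HashToBins} by other tools, and take time at least quadratic in $k$ or linear in $N$~\cite{kvz19,nsw19,bkm23,cl26}. Bringmann et al.~\cite{bkm23} prove conditional hardness of evaluating a sparse signal at arbitrary points. Our bounds are unconditional, and the algorithm may choose its points.

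\paragraph{Lower Bounds for Fourier Sampling.}
A signal that is constant on the $k$ cosets of a subgroup is $k$-sparse, and independent samples need $k\log k$ draws to visit every coset. This coupon collector example appears for subspace embeddings in~\cite{t11} and for set query in~\cite{k17}. It also underlies the restricted isometry lower bounds of~\cite{blm18,bllmr19,r19}. These arguments concern uniformly random samples, and Kapralov's algorithm escapes them by correlating its samples. We use the same signals, and show that for composite $n$ no correlation helps. Cevher et al.~\cite{cksz17} prove a lower bound against all nonadaptive sampling for block-sparse recovery, where the difficulty is to find an unknown support. Here the decoder knows the support.

\paragraph{Covering and Additive Combinatorics.}
Alon et al.~\cite{admpt99} show that a random $\F_2$-linear map sends every set of $Ck\log k$ points onto a space of size $k$ with good probability. Over a fixed prime field, a subspace achieves this with $O(k)$ points. Our Lemma~\ref{lem:cover} says that a composite modulus admits no such exceptional set. Our second moment argument is inspired by the Poisson behavior of random lattices found by Rogers~\cite{r56}. The tension between small doubling and a large image modulo $2$ is used for sets of integer vectors by Green, Manners and Tao~\cite{gmt25}. Lemma~\ref{lem:energy} is a version of that idea for finite groups.

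\section{Fourier set query}\label{sec:problem}

\subsection{Oblivious Fourier set query problem}

Let $n\ge2$, $G=\Z_n^d$, $N=n^d$ and $\omega=e^{2\pi\mathbf{i}/n}$. For $x\in\CC^G$ we put
\[
\wh{x}_f=\frac1N\sum_{t\in G}x_t\,\omega^{-\langle f,t\rangle},\qquad\text{so that}\qquad x_t=\sum_{f\in G}\wh{x}_f\,\omega^{\langle f,t\rangle},\qquad \|\wh{x}\|_2^2=\E_{t\in G}|x_t|^2 .
\]
We write $\wh{x}_S$ for the restriction of $\wh{x}$ to $S$, and $\ov{S}=G\setminus S$. Logarithms are to base $2$ unless marked otherwise.

\begin{definition}[Main problem]
An \emph{oblivious algorithm with $m$ samples} draws a random set $T\subseteq G$ with $|T|\le m$, from a distribution that does not depend on $x$ or $S$. It then computes $x'$, supported on $S$, from $S$, the values $(x_t)_{t\in T}$ and its random choices. There is no limit on its running time.

Let $m^*(n,d,k,\epsilon)$ be the least $m$ for which such an algorithm satisfies Eq.~\eqref{eq:goal} with probability at least $9/10$, for each $x$ and each $S\subseteq G$ of size $k$.
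\end{definition}

The next definition keeps only one property of \textsc{HashToBins}. The bin containing frequency $0$ is a linear combination of samples, and any other frequency leaks little into it on average.

\begin{definition}[Filter]\label{def:filter}
For $g\in\CC^G$ let $\wt{g}(f)=\sum_t g_t\,\omega^{\langle f,t\rangle}$, so that $\sum_tg_tx_t=\sum_f\wt{g}(f)\wh{x}_f$. A \emph{filter with $B$ bins and $m$ samples} is a random $g$ such that $|\supp(g)|\le m$ and $\wt{g}(0)=1$ always, and
\[
\E|\wt{g}(f)|\le 1/B\qquad\text{for every } f\ne0 .
\]
\end{definition}

After normalization, the randomly permuted windows of~\cite{hikp12,k17,gss22} are filters in this sense. So are those of~\cite{ik14,k16}, with $m/B$ bounded by a function of $d$ (see~\cite[Lemma 2.9]{k16}).

\subsection{Our Results}

\begin{theorem}[Main result]\label{thm:main}
For all $d,k\ge1$ and $k/N\le\epsilon<1$,
\[
m^*(n,d,k,\epsilon)=
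\begin{cases}
\Theta(k/\epsilon) & \text{if $n$ is prime},\\
\Theta\big(k/\epsilon+k\log\min\{k,N/k\}\big) & \text{if $n$ is composite},
\end{cases}
\]
with constants depending only on $n$. If $n\ge4$ is a power of two and $d\ge\log k$, then $m^*=\Theta(k/\epsilon+k\log k)$ with absolute constants.
\end{theorem}

The core of Theorem~\ref{thm:main} is the following bound. It also covers large $n$, small $d$ and approximate answers.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ be composite with largest prime factor $P$. There are $c,\ell_0>0$, depending only on $P$, for which the following holds. Let $0\le\delta<1$ and suppose that
\[
\ell:=\min\{d,\ \log k,\ \log(N/k),\ \log(1/\delta)\}\ge\ell_0 .
\]
Suppose an oblivious algorithm achieves $\|x'-\wh{x}\|_2^2\le\delta\|\wh{x}\|_2^2$ with probability at least $9/10$ whenever $|S|=k$ and $\supp(\wh{x})\subseteq S$. Then it takes at least $c\,k\ell$ samples.
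\end{theorem}

These signals satisfy $\|\wh{x}\|_1^2\le k\|\wh{x}\|_2^2$. So the additive error $\delta\|\wh{x}\|_1^2$ allowed in~\cite{gss22} does not weaken the bound once $\delta\le k^{-2}$. The case $\delta=0$ also applies to subsampled Fourier subspace embeddings. However the rows are sampled, $\Omega(k\ell)$ of them are needed to be injective on each $k$-dimensional coordinate subspace with probability $9/10$.

\begin{theorem}[Filters]\label{thm:filter}
Let $1\le B\le N$, and let $P$ be the largest prime factor of $n$.
\begin{enumerate}
\item If $n$ is divisible by the square of a prime, then every filter with $B$ bins takes at least
\[
c\,B\cdot\min\{2^d,\ B,\ N/B\}^{c'}
\]
samples, where $c,c'>0$ depend only on $P$. If $4\mid n$, one can take $c'=1/21$.
\item If $n$ is a product of $\nu$ distinct primes, then there is a filter with $B$ bins and $O(B\log^{2\nu-2}(2B))$ samples, with a constant depending only on $n$.
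\end{enumerate}
\end{theorem}

\section{Technique Overview}\label{sec:overview}

To prove Theorem~\ref{thm:lower} we construct a random subgroup $U$ of index at most $k$ such that every small set $T$ is likely to miss a coset of $U$. A signal with an independent random sign on each coset is then $k$-sparse and cannot be recovered. We describe the case $n=4$, with $d\ge2\log k$ and $|T|\ll k\log k$.

\paragraph{Technique I: A Quotient of Random Shape.}
Over a prime field, all quotients of a given size are isomorphic, and one subspace is a good sample set for most of them. The group $\Z_4^d$ has $\Theta(\log k)$ different quotients $\Z_4^a\times\Z_2^b$ of size $k$, and we choose $a$ at random. A point of $T$ whose class modulo $2$ contains about $2^u$ points of $T$ is tuned to the shape $a=u$. If $a$ is much smaller than $u$, its class piles up in few cosets and is wasted. Otherwise we call $a-u$ the \emph{level} of the point. A maximal inequality shows that, for most $a$ and all $j$ at once, far fewer than $jk$ points have level between $0$ and $j$.

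\paragraph{Technique II: Additive Energy.}
A subset of $\Z_4^d$ with few points in each class modulo $2$ cannot resemble a subgroup. Indeed, doubling sends distinct classes to distinct elements of a single class. We deduce that the points of level $j$ have normalized additive energy $2^{-\Omega(j)}$. The same inequality gives the lower bound for filters.

\paragraph{Technique III: Splitting the Cosets Once More.}
A typical coset holds few points of $T$. One more random bit splits it in two, and with some probability leaves one half empty. These events are correlated only through linear relations between the points of two cosets. Relations whose highest level is $j$ can increase a joint probability by a factor $2^{O(\beta j)}$, for a small constant $\beta$. By the energy bound they occur with probability $2^{-\Omega(j)}$. Summing over levels and applying the second moment method gives an empty half. Treating each level at its own scale is what yields the full factor $\log k$.

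\paragraph{Technique IV: The Matching Algorithm.}
We hash with a random subgroup, solve a least squares problem in each bin, and repeat on the unresolved frequencies. This combines standard ingredients. The outer loop is that of~\cite{gss22}, which follows~\cite{glps10,hikp12}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

Let $V$ be a finite abelian group. We write $pV=\{pt:t\in V\}$ and $V[p]=\{t\in V:pt=0\}$. For a subgroup $U\le G$, the set $U^\perp$ of frequencies whose characters are trivial on $U$ has size $[G:U]$.

For $g\in\CC^V$ and a character $\chi$, put $\wt{g}(\chi)=\sum_tg_t\chi(t)$. The norms $\|\wt{g}\|_{L^s}$ refer to the uniform probability measure on characters. For a set $Y$, put $g(Y)=\sum_{t\in Y}g_t$. The \emph{additive energy} of $Y\subseteq V$ is
\[
\En(Y)=|\{(t_1,t_2,t_3,t_4)\in Y^4:t_1+t_2=t_3+t_4\}|=\|\wt{1_Y}\|_{L^4}^4\le|Y|^3 .
\]

\subsection{Technical Tools}

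We use the following two published results.

\begin{lemma}[Balog--Szemer\'edi--Gowers and Pl\"unnecke, see~\cite{tv06}]\label{lem:bsg}
There is an absolute constant $C\ge1$ such that if $Y$ is nonempty and $\En(Y)=|Y|^3/L$, then some $Y'\subseteq Y$ satisfies $|Y'|\ge(2L)^{-C}|Y|$ and $|Y'+Y'|\le(2L)^C|Y'|$. For every $s\ge1$, the $s$-fold sumset of such a $Y'$ has size at most $(2L)^{Cs}|Y'|$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound~\cite{t12}]\label{lem:chernoff}
Let $Z_1,\dots,Z_R$ be independent positive semidefinite matrices of dimension at most $s$, with $\E Z_i=I$ and $\|Z_i\|\le s$. Then $\Pr[\lambda_{\min}(\sum_iZ_i)\le R/2]\le s\,e^{-R/(8s)}$.
\end{lemma}

The next three lemmas are elementary.

\begin{lemma}[Counting solutions]\label{lem:count}
Let $X,Y\subseteq V$, and let $c_1,c_2,\dots$ be integers coprime to $|V|$.
\begin{enumerate}
\item The equation $c_1t_1+\dots+c_4t_4=0$ has at most $\En(Y)$ solutions in $Y^4$.
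\item For $s\ge3$, the equation $c_1t_1+\dots+c_st_s=0$ has at most $\En(Y)^{1/4}|X|^{s-7/4}$ solutions in $Y\times X^{s-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number of solutions with $t_i\in Y_i$ is $\E_\chi\prod_i\wt{1_{Y_i}}(\chi^{c_i})$, and each map $\chi\mapsto\chi^{c_i}$ is a permutation. For Part 1, apply H\"older's inequality with exponents $4,4,4,4$. For Part 2, use exponents $4,4,2,\infty,\dots,\infty$. The $L^4$, $L^2$ and $L^\infty$ norms of $\wt{1_X}$ are at most $|X|^{3/4}$, $|X|^{1/2}$ and $|X|$.
\end{proof}

\begin{lemma}[Hardy--Littlewood maximal inequality]\label{lem:maximal}
Let $\mathcal{U}$ be a finite multiset of reals and let $\theta>0$. There are at most $7|\mathcal{U}|/\theta$ integers $a$ for which some $\rho\ge1$ satisfies $|\mathcal{U}\cap[a-\rho,a+\rho]|>\theta\rho$.
\end{lemma}
\begin{proof}
There are finitely many such $a$. Choose an interval for each, and select disjoint intervals greedily from the longest to the shortest. The selected radii sum to at most $|\mathcal{U}|/\theta$. Tripling the selected intervals covers every such $a$, and a tripled interval contains at most $6\rho+1\le7\rho$ integers.
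\end{proof}

\begin{lemma}[A subgroup of prescribed index]\label{lem:subgroup}
Let $p,q$ be primes, possibly equal, with $pq\mid n$. Let $P$ be the largest prime factor of $n$, let $0\le s\le d$ be an integer, and let $1\le y\le N/(pq)^s$. There is a subgroup $V=V_1\times\dots\times V_d$ of $G$, with $V_i\le\Z_n$, whose index lies in $(y/P,y]$ and such that $pq$ divides $|V_i|$ for all $i\le s$.
\end{lemma}
\begin{proof}
Start from $G$. Repeatedly replace one factor by a subgroup of prime index, ending with $s$ factors of order $pq$ followed by trivial factors. The index grows from $1$ to $N/(pq)^s$, by a factor at most $P$ in each step. Take the last subgroup of index at most $y$.
\end{proof}

\subsection{An additive energy inequality}

\begin{lemma}\label{lem:energy}
For every prime $p$ there is $\kappa\in(0,1/5]$, with $\kappa=1/5$ for $p=2$, such that the following holds in every finite abelian group $V$. If $Y\subseteq V$ has at most $D_1$ points in each coset of $pV$ and at most $D_2$ points in each coset of $V[p]$, then
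\[
\En(Y)\le2\,|Y|^{3-\kappa}(D_1D_2)^\kappa .
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ is nonempty.

{\bf Case $p\ge3$.} Take $L$ and $Y'$ as in Lemma~\ref{lem:bsg}. The set $Y'$ meets at least $|Y'|/D_1$ cosets of $pV$. The set $\{pt:t\in Y'\}$ lies in $pV$ and has at least $|Y'|/D_2$ elements. Their sum lies in the $(p+1)$-fold sumset of $Y'$, so
\[
|Y'|^2/(D_1D_2)\le(2L)^{C(p+1)}|Y'| .
\]
Hence $|Y|/(D_1D_2)\le(2L)^{C(p+2)}$, which is the claim with $\kappa=1/(C(p+2))$.

{\bf Case $p=2$.} Let $(t_1,\dots,t_4)$ be a uniformly random solution of $t_1+t_2=t_3+t_4$ in $Y^4$. Write $\HH$ for Shannon entropy, $e=\log\En(Y)$ and $y=\log|Y|$. Define
\[
z_1=t_1+t_2=t_3+t_4,\qquad z_2=t_1-t_3=t_4-t_2,\qquad z_3=t_1-t_4=t_3-t_2 .
\]
Each $z_i$ is a function of one pair of variables and also of the complementary pair. Its entropy is therefore at most the mutual information of the two pairs, so $\HH(z_i)\le4y-e$.

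We have $z_1+z_2+z_3=2t_1$. Thus $(z_1,z_2,z_3)$ leaves at most $D_2$ possibilities for $t_1$, and hence for the quadruple. The same identity shows that the coset $z_3'=z_3+2V$ is a function of $(z_1,z_2)$. Finally, $(t_1,t_2,z_3')$ leaves at most $D_1$ possibilities for $t_4$, and hence for the quadruple, so $\HH(z_3')\ge e-2y-\log D_1$. Combining these facts,
\begin{align*}
e-\log D_2\le\HH(z_1,z_2,z_3)&\le\HH(z_1)+\HH(z_2)+\HH(z_3)-\HH(z_3')\\
&\le 3(4y-e)-(e-2y-\log D_1).
\end{align*}
Rearranging gives $5e\le14y+\log(D_1D_2)$.
\end{proof}

\section{Analysis on Oblivious Fourier Set Query}\label{sec:analysis}

Section~\ref{sec:empty} finds an empty bin for sets of small energy over a prime field. Section~\ref{sec:cover} reduces an arbitrary set over a composite modulus to that situation. Section~\ref{sec:lower} derives the sample lower bounds, Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:main} combines them.

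\subsection{Empty bins over a prime field}\label{sec:empty}

\begin{lemma}\label{lem:empty}
For every prime $p$ and every $\kappa>0$ there is $\beta\in(0,1)$ such that the following holds for all sufficiently large integers $j_0$. Let $B=p^b$, and let $\mathcal{J}$ be a finite subset of $\{j_0,2j_0,4j_0,\dots\}$. Let $X=\bigcup_{j\in\mathcal{J}}X_j$ be a subset of a finite vector space over $\F_p$, and put $X_{\le j}=\bigcup_{i\le j}X_i$. Assume that
\begin{align}\label{eq:hyp}
|X_{\le j}|\le\beta jB\qquad\text{and}\qquad\En(X_j)\le2^{-\kappa j}B^3\qquad\text{for all }j\in\mathcal{J}.
\end{align}
Let $\phi$ and $\psi$ be independent uniformly random linear maps to $\F_p^b$ and $\F_p$. Let $\mathcal{F}\subseteq\F_p^b$ be a set of size at most $B/4$ that is determined by $\phi$. Then, with probability at least $19/20$, there is $h\notin\mathcal{F}$ such that $\psi$ takes at most one value on $X\cap\phi^{-1}(h)$.
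\end{lemma}

\begin{proof}
Choose $\beta$ so that $p^{4\beta}e^{2p\beta}\le2^{\kappa/8}$, and take $j_0\ge1/\beta$. Deleting from $X_j$ the points of earlier sets preserves Eq.~\eqref{eq:hyp}. So we may assume that the $X_j$ are disjoint, and we call $j$ the level of the points of $X_j$.

{\bf Thin bins.} Call $h\in\F_p^b$ \emph{thin} if $|X_{\le j}\cap\phi^{-1}(h)|\le2\beta j$ for all $j\in\mathcal{J}$. For uniform $h$, the events $\phi(y)=h$ are pairwise independent and have probability $1/B$. By Chebyshev's inequality, $h$ fails to be thin with probability at most $\sum_j1/(\beta j)\le2/(\beta j_0)$. Let $\mathcal{H}$ be the set of thin bins outside $\mathcal{F}$. Markov's inequality gives
\begin{align}\label{eq:thin}
\Pr[\,|\mathcal{H}|<B/2\,]\le8/(\beta j_0).
\end{align}

{\bf Overlap of two bins.} Let $W_h$ be the linear span of all differences of points of $X\cap\phi^{-1}(h)$. For independent uniform $h,h'$, define
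\[
\zeta=\E_{\phi,h,h'}\big[\mathbf{1}[h,h'\text{ thin}]\cdot(|W_h\cap W_{h'}|-1)\big].
\]
To bound $\zeta$, make two tagged copies $(y,1,0)$ and $(y,0,1)$ of each $y\in X$, both with the level of $y$. The map
\[
\Phi(y,\alpha,\alpha')=\phi(y)-\alpha h-\alpha'h'
\]
is a uniformly random linear map to $\F_p^b$. Let $Y$ be the set of tagged points in its kernel. It consists of the first copies of the points in bin $h$ and the second copies of the points in bin $h'$.

A vector of $W_h\cap W_{h'}$ is a linear combination of the points of either bin, with coefficients summing to zero. Subtracting the two expressions gives a linear relation on $Y$, and different vectors give different relations. So $|W_h\cap W_{h'}|$ is at most the number of linear relations on $Y$, including the zero relation.

A \emph{circuit} is a minimal linearly dependent set, and its level is the highest level of its elements. Every element in the support of a relation belongs to a circuit. If $Y$ contains no circuit, then $|W_h\cap W_{h'}|=1$. Otherwise let $j$ be the highest level of a circuit in $Y$. If $h$ and $h'$ are thin, then all relations are supported on a common set of at most $4\beta j$ elements. Therefore
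\begin{align}\label{eq:zeta}
\zeta\le\sum_{j\in\mathcal{J}}p^{4\beta j}\cdot\Pr[\,Y\text{ contains a circuit of level }j\,].
\end{align}

{\bf Counting circuits.} Tagged points are nonzero and pairwise non-parallel, so a circuit has size $s\ge3$. A circuit of level $j$ and size $s$ can be ordered in at least $(s-1)!$ ways with a first element of level $j$. Each ordering satisfies a relation whose coefficients are nonzero and whose first coefficient is $1$. There are at most $2^sp^{s-1}$ choices of tags and coefficients. Hence the number of such circuits among all tagged points is at most
\[
\frac{2^sp^{s-1}}{(s-1)!}\,\En(X_j)^{1/4}|X_{\le j}|^{s-7/4}\le2\cdot2^{-\kappa j/4}\,\frac{(2p\beta jB)^{s-1}}{(s-1)!},
\]
where the left side comes from Part 2 of Lemma~\ref{lem:count}, and the inequality follows from Eq.~\eqref{eq:hyp} and $\beta j\ge1$. Each of these circuits has rank $s-1$, so it lies in $\ker\Phi$ with probability $B^{-(s-1)}$. Summing over $s$, the probability in Eq.~\eqref{eq:zeta} is at most $2\cdot2^{-\kappa j/4}e^{2p\beta j}$. By the choice of $\beta$,
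\begin{align}\label{eq:zeta2}
\zeta\le2\sum_{j\ge j_0}2^{-\kappa j/8}.
\end{align}

{\bf Second moment.} Fix $\phi$ with $|\mathcal{H}|\ge B/2$, and let
\[
Z=\sum_{h\in\mathcal{H}}|W_h|\cdot\mathbf{1}[\psi\text{ vanishes on }W_h].
\]
The map $\psi$ vanishes on a subspace $W$ with probability $1/|W|$. Using $|W||W'|=|W+W'||W\cap W'|$, we get
\[
\E_\psi Z=|\mathcal{H}|,\qquad\Var_\psi Z=\sum_{h,h'\in\mathcal{H}}(|W_h\cap W_{h'}|-1).
\]
Apply Chebyshev's inequality and average over $\phi$. This gives $\Pr[\,|\mathcal{H}|\ge B/2\text{ and }Z=0\,]\le4\zeta$. If $Z>0$, the required bin exists. By Eq.~\eqref{eq:thin} and Eq.~\eqref{eq:zeta2}, the total failure probability is at most $1/20$ for large $j_0$.
\end{proof}

\subsection{Every small set misses a coset}\label{sec:cover}

The goal of this subsection is the following statement.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $p,q$ be primes, possibly equal. There are $\gamma,r_0>0$ such that, for every integer $r\ge r_0$, the group $\Gamma=\Z_{pq}^{2r}$ has a random subgroup $U_0$ of index at most $2^r$ with the following property. For every $T\subseteq\Gamma$ with $|T|\le\gamma r2^r$,
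\[
\Pr[\,T+U_0\ne\Gamma\,]\ge3/4 .
\]
\end{lemma}

Throughout the subsection, $O(\cdot)$ and $\Theta(\cdot)$ hide constants that depend only on $p$ and $q$. We take $\kappa$ from Lemma~\ref{lem:energy} and $\beta$ from Lemma~\ref{lem:empty}. We then choose $j_0$ large, $\gamma$ small and $r_0$ large, in this order.

\paragraph{The random subgroup.}
Let $Q=q$ if $p\ne q$, and $Q=p^2$ if $p=q$. Let $A=\lfloor r/(2\log Q)\rfloor=\Theta(r)$, and choose $a\in\{1,\dots,A\}$ uniformly. Put $K=Q^a$, and let $B=p^b$ be the largest power of $p$ with $pKB\le2^r$. Since $K\le2^{r/2}$,
\begin{align}\label{eq:KB}
2^r/p^2\le KB\le2^r/p\qquad\text{and}\qquad B\ge2^A/p^2 .
\end{align}
Write $\ov{t}=t\bmod p$. Independently choose a uniform matrix $M\in\Z_Q^{a\times2r}$ and uniform linear maps $\phi:\F_p^{2r}\to\F_p^b$ and $\psi:\F_p^{2r}\to\F_p$. Let $U_0$ be the kernel of
\[
\Psi:\Gamma\to\Z_Q^a\times\F_p^b\times\F_p,\qquad\Psi(t)=(Mt,\ \phi(\ov{t}),\ \psi(\ov{t})).
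\]
Its index is at most $pKB\le2^r$. For the analysis we also choose an independent uniform $w\in\Z_Q^a$, and we define the fiber $F=\{t\in\Gamma:Mt=w\}$.

\paragraph{Levels.}
Fix $T$ with $|T|\le\gamma r2^r$. For $t\in T$, define real numbers $u(t)$ and $v(t)$ by
\[
|T\cap(t+p\Gamma)|=q^{u(t)},\qquad|T\cap(t+q\Gamma)|=2^rq^{-v(t)} .
\]
They do not depend on any random choice. Put
\[
\Delta(t)=\min\{a-u(t),\ v(t)-a\}.
\]
Call $t$ \emph{crowded} if $\Delta(t)<j_0$. Let $\mathcal{J}=\{j_0,2j_0,4j_0,\dots\}\cap[1,A]$, and for $j\in\mathcal{J}$ let
\[
T_j=\{t\in T:j\le\Delta(t)<2j\},\qquad T_{\le j}=\bigcup_{i\le j}T_i,\qquad X_j=\{\ov{t}:t\in T_j\cap F\}.
\]
Since $\Delta(t)\le a\le A$, every point that is not crowded lies in some $T_j$.

\begin{lemma}[Crowded points occupy few bins]\label{lem:crowded}
With probability $1-O(q^{j_0}\gamma)$, the set
\[
\mathcal{F}_0=\{\phi(\ov{t}):t\in T\cap F\text{ is crowded}\}
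\]
has size at most $B/4$.
\end{lemma}
\begin{proof}
Fix $a,M,\phi$. Let $h\in\F_p^b$ be uniform, and consider the random cell $\{t:Mt=w,\ \phi(\ov{t})=h\}$.

On a coset of $p\Gamma$ the value $\phi(\ov{t})$ is constant, and $Mt$ takes at most $q^a$ values, both when $p\ne q$ and when $p=q$. So this coset meets the cell with probability at most $q^a/(KB)\le p^2q^a2^{-r}$. A coset $t+q\Gamma$ meets the cell only if $Mt\equiv w\pmod q$, which has probability $q^{-a}$.

Take a union bound over cosets, sharing each probability equally among the points of $T$ in the coset. This gives
\[
\Pr_{w,h}[h\in\mathcal{F}_0]\le p^22^{-r}\sum_{t:\,a-u(t)<j_0}q^{a-u(t)}\ +\ 2^{-r}\sum_{t:\,v(t)-a<j_0}q^{v(t)-a}.
\]
Now average over $a$. For each $t$, each of the two geometric series in $a$ sums to at most $2q^{j_0}$. Hence $\E|\mathcal{F}_0|/B=O(q^{j_0}|T|/(A2^r))=O(q^{j_0}\gamma)$, and Markov's inequality finishes the proof.
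\end{proof}

\begin{lemma}[Most shapes are good]\label{lem:good}
Call $a$ \emph{good} if $|T_{\le j}|\le\beta jKB/2$ for all $j\in\mathcal{J}$. Then $a$ is good with probability $1-O(\gamma/\beta)$.
\end{lemma}
\begin{proof}
Let $\mathcal{U}$ be the multiset of the $2|T|$ numbers $u(t)$ and $v(t)$. If $t\in T_{\le j}$, then $u(t)$ or $v(t)$ lies within $2j$ of $a$. Apply Lemma~\ref{lem:maximal} with $\theta=\beta2^r/(4p^2)$. For all but $O(\gamma r/\beta)$ integers $a$ and for all $j\in\mathcal{J}$, we get $|T_{\le j}|\le2j\theta\le\beta jKB/2$, where the last step uses Eq.~\eqref{eq:KB}.
\end{proof}

\begin{lemma}[The fiber has small energy]\label{lem:fiber}
Fix a good $a$. With probability at least $19/20$ over $M$ and $w$, the sets $X_j$ satisfy Eq.~\eqref{eq:hyp}.
\end{lemma}
\begin{proof}
{\bf Part 1: Size.} Let $Z_j=|T_{\le j}\cap F|$, so that $|X_{\le j}|\le Z_j$. Each point lies in $F$ with probability $1/K$, so $\E Z_j\le\beta jB/2$.

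If $t\not\equiv t'\pmod q$, the events $t\in F$ and $t'\in F$ are independent. If $t\ne t'$ are congruent modulo $q$, then $\Pr[t'\in F\mid t\in F]=q^a/K$. Indeed, this probability is $1$ when $p\ne q$ and $p^{-a}$ when $p=q$. A point of $T_{\le j}$ is congruent modulo $q$ to at most $2^rq^{-a-j_0}$ points of $T$. Therefore
\[
\Var Z_j\le(1+2^{r-j_0}/K)\E Z_j\le(1+p^22^{-j_0}B)\E Z_j\le B\E Z_j ,
\]
where the second step uses Eq.~\eqref{eq:KB}, and the third holds because $j_0$ and $r$ are large. By Chebyshev's inequality, $\Pr[Z_j>\beta jB]\le2/(\beta j)$. These probabilities sum to at most $4/(\beta j_0)$. We also get $\E Z_j^2\le j^2B^2$.

{\bf Part 2: Energy.} We claim that
\begin{align}\label{eq:claim}
\E[\En(X_j)]=O(j^3\,2^{-2\kappa j}B^3).
\end{align}
We have $|T_j|\le jKB$. By the definition of the levels, $T_j$ has at most
\[
D_p:=q^{a-j}\qquad\text{and}\qquad D_q:=2^rq^{-a-j}
\]
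points in each coset of $p\Gamma$ and of $q\Gamma=\Gamma[p]$, respectively. Since $D_pD_q\le p^2\,2^{-2j}KB$, Lemma~\ref{lem:energy} gives
\begin{align}\label{eq:ETj}
K^{-3}\En(T_j)=O(j^3\,2^{-2\kappa j}B^3).
\end{align}
Every quadruple counted by $\En(X_j)$ is the reduction of a quadruple $(t_1,\dots,t_4)\in(T_j\cap F)^4$ with
\begin{align}\label{eq:quad}
t_1+t_2\equiv t_3+t_4\pmod p .
\end{align}
We split these into $O(1)$ classes, and show that each class contributes $O(K^{-3}\En(T_j))$ or $O(j^32^{-j}B^3)$ in expectation. As $2\kappa\le1$, this and Eq.~\eqref{eq:ETj} prove Eq.~\eqref{eq:claim}.

{\bf Case $p=q$.} At most $(p+1)|X_j|^2$ of the quadruples counted by $\En(X_j)$ have their first three entries affinely dependent. Their expected number is $O(j^2B^2)$, which is $O(j^22^{-j}B^3)$ by Eq.~\eqref{eq:KB} and $j\le A$.

Now take a quadruple in $T_j^4$ that satisfies Eq.~\eqref{eq:quad} and has $\ov{t}_1,\ov{t}_2,\ov{t}_3$ affinely independent. Write $t_4=t_1+t_2-t_3+pz$. Vectors that are linearly independent modulo $p$ extend to a basis of the free module $\Gamma$, so their images under $M$ are independent and uniform. In particular $t_1,t_2,t_3\in F$ with probability $K^{-3}$. Given this, $t_4\in F$ exactly when $Mz\equiv0\pmod p$.
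\begin{itemize}
\item Suppose $\ov{z}$ is outside the span of $\ov{t}_1-\ov{t}_3$ and $\ov{t}_2-\ov{t}_3$. Then the last event has conditional probability $p^{-a}$. There are at most $|T_j|^3D_p$ quadruples, so they contribute at most $|T_j|^3D_pK^{-3}p^{-a}\le j^32^{-j}B^3$.
\item Otherwise $t_4=(1+p\alpha)t_1+(1+p\alpha')t_2-(1+p\alpha+p\alpha')t_3$ for some $\alpha,\alpha'\in\{0,\dots,p-1\}$. All coefficients are units. By Part 1 of Lemma~\ref{lem:count}, these quadruples contribute at most $p^2K^{-3}\En(T_j)$.
\end{itemize}

{\bf Case $p\ne q$.} Here $K=q^a$, $D_p\le2^{-j}K$ and $D_q\le p^22^{-j}B$. A point is determined by its residues modulo $p$ and $q$. Take a quadruple in $T_j^4$ that satisfies Eq.~\eqref{eq:quad}, and let $\rho$ be the rank over $\F_q$ of the four vectors $(t_i\bmod q,\,1)$. The quadruple lies in $F^4$ with probability $K^{-\rho}$.
\begin{itemize}
\item Suppose $\rho=4$. There are at most $|T_j|^3D_p$ quadruples, contributing at most $j^32^{-j}B^3$.
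\item Suppose $\rho=3$. Then $\sum_ic_it_i\equiv0\pmod q$ for one of the $O(1)$ nonzero vectors $c\in\F_q^4$. If every $c_i$ is nonzero, the Chinese remainder theorem merges this relation and Eq.~\eqref{eq:quad} into one equation in $\Gamma$ with unit coefficients. By Part 1 of Lemma~\ref{lem:count}, its solutions contribute at most $K^{-3}\En(T_j)$.

If instead $c_l=0$ for some $l$, pick $i$ with $c_i\ne0$. The other two points determine $t_i$ modulo $q$, and then Eq.~\eqref{eq:quad} determines $t_l$ modulo $p$. The contribution is at most $K^{-3}|T_j|^2D_qD_p=O(j^22^{-2j}B^3)$.
\item Suppose $\rho\le2$. Choose $\rho$ of the points whose vectors span the others. Each remaining point has at most $q$ possible residues modulo $q$. The last point is also determined modulo $p$ by Eq.~\eqref{eq:quad}. So there are $O(|T_j|^\rho D_q^{3-\rho})$ quadruples, contributing $O(j^22^{-j}B^3)$.
\end{itemize}

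This proves Eq.~\eqref{eq:claim}. By Markov's inequality, $\En(X_j)>2^{-\kappa j}B^3$ has probability $O(j^32^{-\kappa j})$. Together with Part 1, Eq.~\eqref{eq:hyp} fails with probability at most $4/(\beta j_0)+O(\sum_{j\ge j_0}j^32^{-\kappa j})$. This is at most $1/20$ for large $j_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Choose $\gamma$ so that the failure probabilities in Lemma~\ref{lem:crowded} and Lemma~\ref{lem:good} are at most $1/20$ each. Condition on $a,M,w$ for which Eq.~\eqref{eq:hyp} holds. The maps $\phi$ and $\psi$ are still uniform, and $\mathcal{F}_0$ is determined by $\phi$. Apply Lemma~\ref{lem:empty} with $\mathcal{F}=\mathcal{F}_0$ if $|\mathcal{F}_0|\le B/4$, and $\mathcal{F}=\emptyset$ otherwise.

By the four lemmas, with probability at least $1-4/20$ there is $h\notin\mathcal{F}_0$ such that $\psi$ takes at most one value on $X\cap\phi^{-1}(h)$. Consider any $t\in T\cap F$ with $\phi(\ov{t})=h$. It is not crowded, so $\ov{t}\in X$. Hence there is $e\in\F_p$ with $(w,h,e)\notin\Psi(T)$.

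It remains to check that $\Psi$ is onto. The images of the $2r$ standard generators of $\Gamma$ are independent and uniform. A fixed nontrivial character of the target is trivial on all of them with probability at most $2^{-2r}$. So $\Psi$ fails to be onto with probability at most $2^{-r}\le1/20$. When it is onto, $\Psi^{-1}(w,h,e)$ is a coset of $U_0$ that misses $T$.
\end{proof}

\subsection{Sample lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose primes $p,q$ with $pq\mid n$, and let $r=\lfloor\ell/(4\log P)\rfloor$. If $\ell_0$ is large, then $r\ge\max\{r_0,1\}$ and
\[
2r\le d,\qquad2^r\le k,\qquad(pq)^{2r}\le N/k,\qquad\delta<2^{-r-3}.
\]
Suppose that the algorithm takes $m\le\gamma rk/(2P)$ samples. We derive a contradiction.

{\bf The hard distribution.} Lemma~\ref{lem:subgroup}, with $s=2r$ and $y=k/2^r$, gives a subgroup $V$ of index $J\in(k/(P2^r),\,k/2^r]$ and a surjective homomorphism $\pi:V\to\Z_{pq}^{2r}$. Draw $U_0$ from Lemma~\ref{lem:cover}, and let $U=\pi^{-1}(U_0)$. Then $[G:U]\le J2^r\le k$.

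Let $x$ be constant on the cosets of $U$, with an independent uniform sign on each coset. Then $\|\wh{x}\|_2=1$ and $\supp(\wh{x})\subseteq U^\perp$. Extend $U^\perp$ to a set $S$ of size $k$ by a fixed rule. Averaged over this distribution, the algorithm succeeds with probability at least $9/10$. Fix its random choices so that this remains true. Since it is oblivious, its sample set $T$ is now fixed.

{\bf Many cosets are missed.} We have $m\le\gamma r2^rJ/2$. So at least $J/2$ cosets $t_0+V$ contain at most $\gamma r2^r$ samples each. For each of them, apply Lemma~\ref{lem:cover} to $\pi((T-t_0)\cap V)$. It shows that $t_0+V$ contains an unsampled coset of $U$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ there are at least $J/4$ unsampled cosets of $U$. They cover at least a $2^{-r-2}$ fraction of $G$.

{\bf The error is large.} Condition on such a $U$ and on the signs of the sampled cosets. This fixes $x'$, and hence the signal $z$ with $\wh{z}=x'$. Since $|z_t-1|^2+|z_t+1|^2\ge2$, each unsampled coset has a sign for which the mean of $|z_t-x_t|^2$ over that coset is at least $1$. With probability at least $1/2$, at least half of the unsampled cosets receive that sign. In this case
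\[
\|x'-\wh{x}\|_2^2=\E_{t\in G}|z_t-x_t|^2\ge2^{-r-3}>\delta\|\wh{x}\|_2^2 .
\]
So the algorithm fails with probability at least $1/4$, a contradiction. The constants depend only on $P$, because $p,q\le P$.
\end{proof}

The promise of a polynomial signal-to-noise ratio in~\cite{k17} does not avoid this bound. Add $1/N$ to the entry $x_0$ of each hard signal. This adds the known value $N^{-2}$ to every Fourier coefficient, and the squared norm of the tail then lies between $N^{-4}$ and $N^{-3}$.

For completeness we also prove the standard bound in terms of $\epsilon$.

\begin{lemma}\label{lem:eps}
If $k/N\le\epsilon<1$, then $m^*(n,d,k,\epsilon)\ge k/(2560\,\epsilon)$.
\end{lemma}
\begin{proof}
Consider a correct algorithm with $m$ samples; clearly $m\ge1$. Fix $S$, and let $x_t=\sum_{f\in S}\theta_f\omega^{\langle f,t\rangle}+\xi_t$. Here the $\theta_f$ and $\xi_t$ are independent centered circular complex Gaussians, of variance $1/m$ and $1$ respectively. When Eq.~\eqref{eq:goal} holds,
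\[
\|x'-\theta\|_2^2\le2\epsilon\|\wh{\xi}_{\ov{S}}\|_2^2+2\|\wh{\xi}_S\|_2^2 .
\]
The right side has mean at most $2\epsilon+2k/N\le4\epsilon$. So $\|x'-\theta\|_2^2\le40\epsilon$ with probability at least $4/5$.

Given the random choices and the samples, $\theta$ is Gaussian with inverse covariance $mI+W^*W$, where $W=(\omega^{\langle f,t\rangle})_{t\in T,f\in S}$. This inverse covariance has trace at most $2mk$. So, in its eigenbasis, at least $k/2$ coordinates of $\theta$ have variance at least $1/(4m)$. Each of these is within squared distance $1/(16m)$ of its estimate with probability at most $1/4$. By Markov's inequality, $\|x'-\theta\|_2^2\ge k/(64m)$ with probability at least $1/2$. The two events intersect, so $k/(64m)\le40\epsilon$.
\end{proof}

\subsection{The matching algorithm}\label{sec:upper}

For a uniform matrix $M\in\Z_n^{d\times b}$, we put frequency $f$ in the bin $M^\top f\in\Z_n^b$. If $b=0$ there is a single bin.

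\begin{lemma}[Load of a bin]\label{lem:load}
For every real $k\in[1,N]$ there is an integer $b=b(k)\ge0$ for which $L(k):=2k/n^b$ has the following properties. For every $S$ with $|S|\le k$ and every $f\in S$, the bin of $f$ contains at most $L(k)$ elements of $S$ in expectation. Moreover,
\[
2\le L(k)\le
\begin{cases}
2n&\text{if $n$ is prime},\\
2\min\{k,\ n^{\lceil\log(nN/k)\rceil}\}&\text{if $n$ is composite}.
\end{cases}
\]
\end{lemma}
\begin{proof}
If $f-f'$ has order $e$, then $f$ and $f'$ share a bin with probability $e^{-b}$. At most $e^d$ elements of $G$ have order $e$. So the expected load is at most
\[
k/n^b+\sum_{e\mid n,\ e<n}e^{d-b}.
\]
For prime $n$ the sum equals $1$, and we take $b=\lfloor\log_nk\rfloor$.

For composite $n$, the choice $b=0$ is always valid and gives $L=2k$. Let $d'=\lceil\log(nN/k)\rceil$. If $k\le n^{d'}$, we are done. Otherwise $d'<d$, and we take $b=d-d'$. The sum is then at least $1$ and at most $n(n/2)^{d'}=n2^{-d'}N/n^b\le k/n^b$. Thus the load is at most $L$, and $2\le L\le2N/n^b=2n^{d'}$.
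\end{proof}

\begin{algorithm}[!ht]
\caption{Oblivious Fourier set query on $\Z_n^d$}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ObliviousSetQuery}{$x,S,k,\epsilon$}
\State $\wh{z}\gets0$, $S_1\gets S$
\For{$i=1\to\lfloor\log k\rfloor+1$}
\State $k_i\gets k/2^{i-1}$, $\alpha_i\gets1/(200i^4)$
\State $(\wh{w},S')\gets\textsc{SolveBins}(x-z,S_i,k_i,\alpha_i)$ \Comment{$z$ is the signal with spectrum $\wh{z}$}
\State $\wh{z}\gets\wh{z}+\wh{w}$, $S_{i+1}\gets S_i\setminus S'$
\EndFor
\State Draw $m'=\lceil80k/\epsilon\rceil$ independent uniform points $t_l\in G$
\State \Return $x'_f=\wh{z}_f+\frac1{m'}\sum_l(x-z)_{t_l}\,\omega^{-\langle f,t_l\rangle}$ for $f\in S$
\EndProcedure
\Procedure{SolveBins}{$x,S,k,\alpha$}
\State $b\gets b(k)$, $s\gets2L(k)/\alpha$, $R\gets\lceil(8s/\alpha)\ln(2s/\alpha)\rceil$, $\wh{w}\gets0$, $S'\gets\emptyset$
\State Draw $M\in\Z_n^{d\times b}$ and $a_1,\dots,a_R\in G$ uniformly and independently
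\State $(u_h)_l\gets n^{-b}\sum_{y\in\Z_n^b}x_{a_l+My}\,\omega^{-\langle h,y\rangle}$ for all $h\in\Z_n^b$ and $l\le R$
\For{$h\in\Z_n^b$}
\State $S_h\gets\{f\in S:M^\top f=h\}$, $A_h\gets(\omega^{\langle f,a_l\rangle})_{l\le R,\,f\in S_h}$
\If{$1\le|S_h|\le s$ and $\lambda_{\min}(A_h^*A_h)\ge R/2$}
\State $\wh{w}_{S_h}\gets(A_h^*A_h)^{-1}A_h^*u_h$, $S'\gets S'\cup S_h$
\EndIf
\EndFor
\State \Return $(\wh{w},S')$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One iteration]\label{lem:round}
Let $|S|\le k$ and $0<\alpha\le1/2$. The procedure \textsc{SolveBins} takes $O(\alpha^{-3}k\log L(k))$ samples, with an absolute constant, at positions that do not depend on $x$ or $S$. Its output satisfies
\[
\E|S\setminus S'|\le\alpha k,\qquad\E\|\wh{w}-\wh{x}_{S'}\|_2^2\le\alpha\|\wh{x}_{\ov{S}}\|_2^2 .
\]
\end{lemma}
\begin{proof}
The procedure takes at most $Rn^b$ samples, and $n^bL(k)=2k$. This gives the sample bound.

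By Lemma~\ref{lem:load} and Markov's inequality, the bin of a given $f\in S$ has more than $s$ elements of $S$ with probability at most $\alpha/2$. Now fix $M$ and a bin with $1\le|S_h|\le s$. The matrix $A_h^*A_h$ is a sum of $R$ independent rank-one matrices, each of mean $I$ and norm $|S_h|$. By Lemma~\ref{lem:chernoff}, the eigenvalue test fails with probability at most $\alpha/2$. This proves the first bound.

Let $O_h=\{f\notin S:M^\top f=h\}$. Orthogonality of characters gives
\[
u_h=A_h\wh{x}_{S_h}+\eta,\qquad\eta_l=\sum_{f\in O_h}\wh{x}_f\,\omega^{\langle f,a_l\rangle}.
\]
If the bin is solved, its squared error is at most $(2/R)^2\|A_h^*\eta\|_2^2$. Each coordinate of $A_h^*\eta$ is a sum of $R$ independent terms of mean zero and variance $\|\wh{x}_{O_h}\|_2^2$. So the bin contributes at most $(4s/R)\|\wh{x}_{O_h}\|_2^2\le\alpha\|\wh{x}_{O_h}\|_2^2$ in expectation. Summing over $h$ proves the second bound.
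\end{proof}

\begin{lemma}[All iterations]\label{lem:upper}
Algorithm~\ref{alg:main} is oblivious and satisfies Eq.~\eqref{eq:goal} with probability at least $9/10$. It takes
\[
O\Big(k/\epsilon+\sum_ii^{12}\,k_i\log L(k_i)\Big)
\]
samples, with an absolute constant.
\end{lemma}
\begin{proof}
Obliviousness and the sample bound follow from Lemma~\ref{lem:round}, since the values of $z$ need no samples.

Let $\tau_i=\|(\wh{x}-\wh{z})_{\ov{S}_i}\|_2^2$ at the start of iteration $i$, so that $\tau_1=\|\wh{x}_{\ov{S}}\|_2^2$. The difference $\tau_{i+1}-\tau_i$ is the squared error of iteration $i$ on $S'$. Suppose $|S_i|\le k_i$. By Lemma~\ref{lem:round} and Markov's inequality,
\[
|S_{i+1}|\le k_i/2\qquad\text{and}\qquad\tau_{i+1}\le(1+i^{-2})\tau_i
\]
hold except with probability $(2+i^2)\alpha_i$. These probabilities sum to less than $1/20$. If no iteration fails, the last set $S_i$ is empty, and
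\[
\|\wh{x}-\wh{z}\|_2^2\le\prod_{i\ge1}(1+i^{-2})\cdot\tau_1\le4\tau_1 .
\]
Given such a $\wh{z}$, each $x'_f$ has mean $\wh{x}_f$ and variance at most $4\tau_1/m'$. So $\E\|(x'-\wh{x})_S\|_2^2\le\epsilon\tau_1/20$, and Eq.~\eqref{eq:goal} fails with conditional probability at most $1/20$.
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Proof of the upper bounds.} We combine Lemma~\ref{lem:upper} with Lemma~\ref{lem:load}. For prime $n$ we have $\log L(k_i)\le\log(2n)$. For composite $n$ we have
\[
\log L(k_i)=O(i+\log\min\{k,N/k\}),
\]
with a constant depending on $n$, and also $\log L(k_i)\le1+\log k$. Since $k_i=k/2^{i-1}$, summing over $i$ gives all three upper bounds.

{\bf Proof of the lower bounds.} Lemma~\ref{lem:eps} gives $\Omega(k/\epsilon)$ for every $n$. Let $n$ be composite, and let $\ell=\min\{d,\log k,\log(N/k)\}$. When $\supp(\wh{x})\subseteq S$, Eq.~\eqref{eq:goal} demands exact recovery. So Theorem~\ref{thm:lower} with $\delta=0$ gives $\Omega(k\ell)$ if $\ell\ge\ell_0$. If $\ell<\ell_0$, the same bound follows from Lemma~\ref{lem:eps}.

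Since $d\ge\log k/\log n$, we have $\ell\ge\log\min\{k,N/k\}/\log n$. This proves the bound for fixed $n$. If $n\ge4$ is a power of two and $d\ge\log k$, then $P=2$ and $N/k\ge k$. Hence $\ell=\log k$ and the constants are absolute.
\end{proof}

\section{Analysis on Hashing Filters}\label{sec:filters}

\subsection{Side lengths with a square factor}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:filter}]
Let $p^2\mid n$, taking $p=2$ if $4\mid n$. In this proof $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending only on $P$. Let $s$ be the largest integer with $s\le d$ and $p^s\le\min\{B,N/B\}$. Apply Lemma~\ref{lem:subgroup} with $q=p$ and $y=B/p^s$, and let $J\le B/p^s$ be the index of the resulting subgroup $V$. Define
\[
U=pV_1\times\dots\times pV_s\times V_{s+1}\times\dots\times V_d .
\]
Then $[G:U]=Jp^s\ge B/P$. Since $p^2$ divides $|V_i|$ for $i\le s$, the subgroup $U$ contains both $pV$ and $V[p]$.

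{\bf Fixing the filter.} Consider a filter with $B$ bins and $m$ samples. The average of $|\wt{g}|$ over all frequencies and its average over $U^\perp$ both have expectation at most $(P+1)/B$. Fix an outcome for which both are at most $\theta:=2(P+1)/B$. By Fourier inversion,
\begin{align}\label{eq:flat}
|g_t|\le\theta\qquad\text{and}\qquad|g(t+U)|\le\theta\qquad\text{for all }t\in G .
\end{align}

{\bf Removing the heavy cosets.} Let $D=2\theta m$. At most $1/(2\theta)$ cosets of $U$ contain more than $D$ points of $\supp(g)$. Let $Y$ be the part of $\supp(g)$ outside these cosets. Since $g(G)=\wt{g}(0)=1$, Eq.~\eqref{eq:flat} gives $|g(Y)|\ge1/2$.

{\bf Bounding the rest by its energy.} For a coset $C$ of $V$, let $g_C=g\cdot1_C$, $m_C=|\supp(g_C)|$ and $Y_C=Y\cap C$. The function $1_C$ is an average of characters multiplied by unimodular constants, so $\|\wt{g_C}\|_{L^1}\le\|\wt{g}\|_{L^1}\le\theta$. By Eq.~\eqref{eq:flat}, $\|\wt{g_C}\|_{L^\infty}\le\theta m_C$. Therefore
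\begin{align*}
|g(Y_C)|\le\|\wt{g_C}\|_{L^{4/3}}\,\|\wt{1_{Y_C}}\|_{L^4}\le\theta\,m_C^{1/4}\,\En(Y_C)^{1/4}\le2\theta\,m_C^{1-\kappa/4}D^{\kappa/2},
\end{align*}
where the first step uses Parseval's identity and H\"older's inequality, the second uses $\|\cdot\|_{L^{4/3}}\le\|\cdot\|_{L^1}^{3/4}\|\cdot\|_{L^\infty}^{1/4}$, and the third applies Lemma~\ref{lem:energy} to a translate of $Y_C$ in $V$ with $D_1=D_2=D$.

Sum over the $J$ cosets and use concavity:
\[
\frac12\le2\theta\,D^{\kappa/2}\,m^{1-\kappa/4}J^{\kappa/4}=O\big((m/B)^{1+\kappa/4}\,p^{-s\kappa/4}\big).
\]
Hence $m=\Omega(B\,p^{s\kappa/(4+\kappa)})$. By the choice of $s$, we have $p^s\ge\min\{2^d,B,N/B\}/p$. For $p=2$ we have $\kappa=1/5$, and so $\kappa/(4+\kappa)=1/21$.
\end{proof}

\subsection{Squarefree side lengths}

The construction applies Smolyak's combination formula~\cite{s63} to chains of random subgroups.

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:filter}]
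Let $n=p_1\cdots p_\nu$. Then $G$ is the direct sum of the subgroups $G_i=(n/p_i)G\cong\F_{p_i}^d$. Independently for each $i$, draw a sequence of independent uniform elements of $G_i$. For $a\ge0$, let $H_{i,a}$ be generated by the first $\lceil a/\log p_i\rceil$ of them, so that $|H_{i,a}|\le p_i2^a$. Let $\mu_{i,a}$ be the uniform probability measure on $H_{i,a}$, and put $\mu_{i,-1}=0$. For an integer $r\ge0$, define
\[
g=\sum_{\substack{a_1,\dots,a_\nu\ge0\\a_1+\dots+a_\nu\le r}}(\mu_{1,a_1}-\mu_{1,a_1-1})*\dots*(\mu_{\nu,a_\nu}-\mu_{\nu,a_\nu-1}),
\]
where $*$ denotes convolution.

{\bf Samples.} The support of $g$ is covered by the subgroups $H_{1,a_1}+\dots+H_{\nu,a_\nu}$ with $\sum_ia_i=r$. So it has size at most $n(r+1)^{\nu-1}2^r$.

{\bf Leakage.} Fix $f$, and let $I$ be the set of $i$ for which the character of $f$ is nontrivial on $G_i$. For $i\in I$, let $\alpha_i\ge1$ be the least $a$ for which it is nontrivial on $H_{i,a}$. The $\alpha_i$ are independent, and $\Pr[\alpha_i\ge a]\le2^{1-a}$.

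The value $\wt{\mu}_{i,a}(f)-\wt{\mu}_{i,a-1}(f)$ equals $1$ if $a=0$, equals $-1$ if $i\in I$ and $a=\alpha_i$, and vanishes otherwise. Therefore
\[
\wt{g}(f)=\sum_{I'\subseteq I}(-1)^{|I'|}\,\mathbf{1}\Big[\sum_{i\in I'}\alpha_i\le r\Big].
\]
If $f=0$, then $I$ is empty and $\wt{g}(f)=1$. If $f\ne0$, then $|\wt{g}(f)|\le2^\nu$, and $\wt{g}(f)=0$ unless $\sum_{i\in I}\alpha_i>r$. In that event there are integers $0\le a_i\le\alpha_i$, for $i\in I$, with sum $r$. A union bound over these tuples gives
\[
\E|\wt{g}(f)|\le4^\nu(r+1)^{\nu-1}2^{-r}.
\]
This is at most $1/B$ for some $r$ with $2^r=O(B\log^{\nu-1}(2B))$. The number of samples is then $O(B\log^{2\nu-2}(2B))$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the sample complexity of oblivious Fourier set query on $\Z_n^d$ for every fixed $n$. It is $\Theta(k/\epsilon)$ for prime $n$, and composite $n$ costs an additional $\Theta(k\log\min\{k,N/k\})$ samples. We also showed that hashing filters of nearly linear size exist in all dimensions exactly for squarefree $n$. So on power-of-two grids of side at least $4$, neither the $O(k)$ oblivious sample bound nor the hashing procedure of the one-dimensional theory survives in high dimension.

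Three questions remain. When $n$ is a large power of two, $d\ll\log k$ and $k\le N/2^d$, the lower bound is $\Omega(kd)$, and we do not know whether it is tight. Our lower bound does not cover algorithms that choose samples from earlier values of $x$ without knowing $S$. Finally, Theorem~\ref{thm:filter} restricts filters, and it does not rule out a nearly linear time algorithm of a different kind.

\end{document}
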